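\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Estimating the Average Causal Derivative at the Optimal Rate for Every Treatment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Average Causal Derivative (ACD) summarizes the effect of a continuous treatment at the doses that units actually receive. Lal and Chou showed that a coarsened AIPW estimator is consistent for it in the additive outcome model, given positivity and a twice differentiable treatment density. We determine how accurately the ACD can be estimated in this model from black-box nuisance estimates. First, we construct a doubly robust estimator that is consistent whenever the ACD is identified, with no positivity condition and no treatment density. Second, for a fitted propensity within a constant factor of the truth, we characterize the local minimax error at every joint law of the treatment and atomless covariates, up to constants and without logarithmic loss. One estimator attains this error without knowing the law, and it comes with a confidence interval of optimal order. Under the positivity and smoothness conditions of Lal and Chou, with root-mean-square errors $\delta$ for the outcome model and $\epsilon$ for the propensity, the minimax error is $N^{-2/5}+\delta\epsilon^{4/5}$. Coarsened AIPW can be held to $N^{-1/3}$ even with exact nuisances.
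\end{abstract}

\section{Introduction}

Double Machine Learning (DML) turns flexible predictions of an outcome and a treatment into estimates of causal effects \cite{dml,robinson}. We study it in the additive model
\begin{equation}
Y_i=f(T_i)+g(X_i)+e_i,\qquad E[e_i\mid T_i,X_i]=0, \label{eq:model}
\end{equation}
with $N$ i.i.d.\ observations, a treatment $T_i\in[0,1]$, and a dose-response function $f$ whose derivative is Lipschitz. The target is the Average Causal Derivative (ACD), $\theta=E[f'(T_i)]$.

Lal and Chou \cite{lalchou} show that the residuals-on-residuals regression generally misses $\theta$. They propose to bin the treatment and difference the Augmented Inverse Propensity Weighting (AIPW) estimates of adjacent bins. Their Theorem~1 proves this estimator consistent if the conditional treatment density is bounded below and twice continuously differentiable, and if the bin-level estimates are uniformly consistent. The theorem gives no rate of convergence.

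The sharpest general results for DML do not supply the rate. In the structure-agnostic framework of \cite{bkw}, where only the errors $\delta$ and $\epsilon$ of two nuisance estimates are known, Jin and Syrgkanis \cite{jin} prove that $N^{-1/2}+\delta\epsilon$ is optimal for a broad class of functionals, including weighted average derivatives.\footnote{Faster rates for regular functionals are possible if the analyst also has access to the learner's function class \cite{gu}. That is a different information model from ours.} This theory, like the estimators in \cite{autodml,klyne}, requires a Riesz representer. The ACD has none under the conditions of \cite{lalchou}, because the density does not vanish at the ends of its support \cite{neweystoker}. For irregular functionals, moduli of continuity give the minimax error in fixed designs \cite{armstrong,donoho} and, by Mou et al.\ \cite{mou}, in random designs without overlap. Those results place the whole regression function in a given convex class or kernel ball, and they do not exploit an estimated propensity. Finally, \cite{zhang2,zhang1} use additivity to estimate derivative effects without positivity, under regularity conditions on the density and its support.

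We make three contributions. Theorem~\ref{th:consistent} weakens the conditions on the treatment in \cite{lalchou} to identification, which is also necessary. Theorems~\ref{th:upper} and~\ref{th:lower}, our main results, give matching finite-sample bounds for each design, in terms of a modulus that combines sampling noise with the errors of both nuisances. Section~\ref{sec:rates} evaluates this modulus. It recovers $N^{-1/2}+\delta\epsilon$ in regular designs, and it shows that both terms change in the design of \cite{lalchou} and for zero-inflated treatments.

\section{Residuals-on-Residuals Estimation with Learned Weights}

Our estimators multiply the outcome residual by a residualized transformation of the treatment. The transformation is learned one observation at a time.

\subsection{Setup}

Model~\eqref{eq:model} follows from unconfoundedness and the potential outcomes $Y_i(t)=f(t)+g(X_i)+e_i$ of \cite{lalchou}. The covariates take values in a standard Borel space. We call the law $D$ of $(T,X)$ the \emph{design}, write $\|\cdot\|$ for the $L_2(D)$ norm, and let $p_x$ be the law of $T$ given $X=x$. Define
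\[
\F=\{h:\ h(0)=0,\ |h'(0)|\le\tfrac12,\ h'\text{ is }\tfrac12\text{-Lipschitz}\}.
\]
This class is convex and symmetric, and its members satisfy $|h'|\le1$. Normalizing $f(0)=0$, we have $f\in L\F$ for some $L$.

The nuisances are an estimate $q_x$ of $p_x$ and an outcome prediction $\hat m(x)$. They are fitted on independent data, and we treat them as fixed. Write $q_xh=\int h\,dq_x$ and $\tilde h(t,x)=h(t)-q_xh$, and center functions of $(t,x)$ in the same way. Then
\begin{equation}
Y-\hat m(X)=\tilde f(T,X)+\gamma_0(X)+e,\qquad \gamma_0(x):=q_xf+g(x)-\hat m(x). \label{eq:resid}
\end{equation}
If $\hat m(x)$ is the $q_x$-average of a fitted outcome regression, then $\gamma_0(x)$ is the $q_x$-average of its error.

The bin-level fits of \cite{lalchou} are one choice. Given bins of length $\ell$, with fitted propensities $\hat p_k$ and outcome means $\hat m_k$, let $q_x$ spread mass $\hat p_k(x)$ uniformly over bin $k$, and let $\hat m=\sum_k\hat p_k\hat m_k$. With $W_1$ the Wasserstein distance and $p_k,m_k$ the true bin-level quantities,
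\[
W_1(p_x,q_x)\le\ell+\sum_k|\hat p_k-p_k|(x),\qquad
|\gamma_0|\le L\ell+\sum_k\hat p_k|\hat m_k-m_k|.
\]

\subsection{Sequential Balancing}

Let $\mathcal H$ be the Hilbert space of functions with $h(0)=0$ and finite norm $\|h\|_{\mathcal H}^2=h'(0)^2+\int_0^1(h'')^2$. The projection $\Pi_\F$ onto $\F$ clips $h'(0)$ and $h''$ at $\pm\frac12$. A \emph{weight rule} assigns to each $h\in\F$ a function $a_h(t,x)$. Starting from $h_1=0$ and $V_0=0$, set
\begin{align*}
\alpha_i&=a_{h_i}(T_i,X_i), & \Lambda_i(h)&=h'(T_i)-\alpha_i\tilde h(T_i,X_i),\\
V_i&=V_{i-1}+1+\alpha_i^2, & h_{i+1}&=\Pi_\F\big(h_i+V_i^{-1/2}\Lambda_i\big),
\end{align*}
where the linear functional $\Lambda_i$ is identified with an element of $\mathcal H$. The estimator and its observable \emph{imbalance} are
\[
\hat\theta=\frac1N\sum_i\alpha_i\{Y_i-\hat m(X_i)\},\qquad
I=\sup_{h\in\F}\frac1N\sum_i\Lambda_i(h)\ge0.
\]
By~\eqref{eq:resid},
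\begin{equation}
\hat\theta-\theta=-\frac1N\sum_i\Lambda_i(f)+\frac1N\sum_i\alpha_i\{\gamma_0(X_i)+e_i\}+\frac1N\sum_i\{f'(T_i)-\theta\}, \label{eq:decomp}
\end{equation}
and the first term is at most $LI$ in absolute value.

The construction combines three existing ideas. Worst-case imbalance is the criterion of minimax linear estimation \cite{donoho,hw}. Sequentially built weights that preserve a martingale structure appear in \cite{deshpande}. Playing a best response against a no-regret learner is the approachability argument of \cite{abernethy}, and no-regret dynamics are used to compute Riesz representers in \cite{adversarial}. The next lemma is the standard bound for online gradient ascent \cite{zinkevich}, with adaptive step sizes.

\begin{lemma}\label{lem:regret}
For every weight rule and every sample, $NI\le\sum_i\Lambda_i(h_i)+5\sqrt{V_N}$.
\end{lemma}

\begin{proof}
Both $|h'|$ and $|\tilde h|$ are at most $\sqrt2\|h\|_{\mathcal H}$, so $\|\Lambda_i\|_{\mathcal H}^2\le4(V_i-V_{i-1})$. Projection does not increase the distance to $h\in\F$. Expanding the square gives
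\[
\Lambda_i(h-h_i)\le\frac{\sqrt{V_i}}2\big(\|h_i-h\|_{\mathcal H}^2-\|h_{i+1}-h\|_{\mathcal H}^2\big)+\frac{2(V_i-V_{i-1})}{\sqrt{V_i}}.
\]
The squared diameter of $\F$ is $2$ and $V_i$ increases, so the first terms sum to at most $\sqrt{V_N}$. The second terms sum to at most $4\sqrt{V_N}$. \qed
\end{proof}

\subsection{Consistency Without Positivity}

We say that $D$ \emph{identifies} the ACD if every $h\in\F$ with $\Var(h(T)\mid X)=0$ almost surely has $E[h'(T)]=0$. Such an $h$ is constant on the support of $p_X$, so $h'$ vanishes at each non-isolated point of that support. Identification therefore holds whenever $p_X$ is atomless, whatever its support. It also holds whenever that support is a nondegenerate interval, even if there are atoms. Define
\[
\Omega(\lambda)=\sup_{h\in\F}\big\{E[h'(T)]-\lambda E\Var(h(T)\mid X)\big\},\qquad
\eta=E\big[|\gamma_0(X)|\,W_1(p_X,q_X)\big].
\]

\begin{theorem}\label{th:consistent}
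Let $f\in L\F$ and $E[(\gamma_0(X)+e)^2]\le\sigma^2$. For any design and any $\lambda>0$, the rule $a_h=\lambda\tilde h$ satisfies
\begin{equation}
E|\hat\theta-\theta|\le L\Omega(\lambda)+\lambda\eta+(6L+\sigma)(1+\lambda)N^{-1/2}. \label{eq:cons}
\end{equation}
Now fix $D$, $L$ and $\sigma$, and let $N\to\infty$. If $D$ identifies the ACD, then $\hat\theta$ is consistent whenever $\lambda\to\infty$ and $\lambda(\eta+N^{-1/2})\to0$. If $L$ is known, a tuning-free version is consistent whenever $\eta\to0$. If $D$ does not identify the ACD, no estimator is consistent throughout the model, even with exact nuisances.
\end{theorem}

\begin{proof}
Since $h_i$ is independent of observation $i$ and $E[\tilde h^2]\ge E\Var(h(T)\mid X)$, we have $E[\Lambda_i(h_i)]\le\Omega(\lambda)$. Also $|\alpha_i|\le\lambda$. Lemma~\ref{lem:regret} gives $E[I]\le\Omega(\lambda)+5(1+\lambda)N^{-1/2}$. Given the past, each summand in the second term of~\eqref{eq:decomp} has mean $\lambda E[\gamma_0(X)(p_X-q_X)h_i]$, which is at most $\lambda\eta$ in absolute value. Its variance is at most $\lambda^2\sigma^2$. The third term has standard deviation at most $LN^{-1/2}$. This proves~\eqref{eq:cons}.

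The class $\F$ is compact in $C^1[0,1]$, and $\Omega\ge0$ is nonincreasing. A maximizer for $\Omega(\lambda)$ has $E\Var(h(T)\mid X)\le1/\lambda$. Every limit point of maximizers as $\lambda\to\infty$ thus has conditional variance zero. Under identification it follows that $\Omega(\lambda)\to0$, which gives consistency.

For the tuning-free version, run $\lambda=1,\dots,N$ and form the intervals $\mathcal C_\lambda=\hat\theta_\lambda\pm(LI_\lambda+1/\lambda)$. Report the midpoint of the last nonempty intersection $\mathcal C_1\cap\dots\cap\mathcal C_\lambda$. For fixed $j$, the first $j$ intervals contain $\theta$ with probability tending to one, by~\eqref{eq:decomp}. The error is then at most $2(LI_j+1/j)$. Since $\limsup_NE[I_j]\le\Omega(j)$, letting $j\to\infty$ gives consistency.

Lastly, suppose that $h$ violates identification. The pairs $(f,g)=(0,0)$ and $(h,-p_xh)$, with the same noise, generate the same data but different ACDs. Both have $\gamma_0=0$ when $q=p$ and $\hat m=0$. \qed
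\end{proof}

The condition $\eta\to0$ takes the place of the high-level assumption on the bin-level estimates in \cite{lalchou}. It is doubly robust, since it holds if either $\gamma_0(X)$ or $W_1(p_X,q_X)$ tends to zero in mean square.

\section{Stylized Example}

Two closed-form calculations show why a different estimator is needed. With $K=1/\ell$ equal bins of probabilities $\pi_k$ and bin-level AIPW estimates $\hat\psi_k$, the estimator of \cite{lalchou} is
\[
\hat\psi=\sum_{k<K}\frac{\pi_k}{1-\pi_K}\,\frac{\hat\psi_{k+1}-\hat\psi_k}{\ell}.
\]
Take $g=0$, let $T$, $X$ and $e\sim\mathcal N(0,1)$ be independent, and use the true nuisances.

First, let $T$ be uniform and $f(t)=t^3/6$. The sum telescopes to $(\hat\psi_K-\hat\psi_1)/(1-\ell)$, and averaging $f$ over the two end bins gives $E[\hat\psi]-\theta=-\ell(1-\ell)/12$. If $\ell\to0$ and $N\ell\to\infty$, Lyapunov's theorem shows that $\sqrt{N\ell/2}\,(\hat\psi-E[\hat\psi])$ is asymptotically standard normal. The error is thus of order $\ell+(N\ell)^{-1/2}\ge N^{-1/3}$. We will attain $N^{-2/5}$.

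Second, let $T$ be zero with probability $1/2$ and uniform otherwise, and let $f(t)=t$. Then $E[\hat\psi_1]=\ell^2/(2+2\ell)$ and $E[\hat\psi_2]=3\ell/2$. The first expected slope tends to $3/2$, its weight tends to $1/2$, and all other expected slopes equal one. Hence $E[\hat\psi]\to5/4$, although $\theta=1$. This design lies outside the theorem of \cite{lalchou}, but Theorem~\ref{th:consistent} covers it.

\section{Thresholded Sequential Balancing}

We now seek the best possible error. Fix $\delta,\epsilon\in(0,1]$ and $r\in\{2,\infty\}$, and write
\[
\|\rho\|_{D,r}^2=E\big[\|\rho(\cdot,X)\|_{L_r(p_X)}^2\big].
\]
The case $r=2$ is the usual mean-square norm. The case $r=\infty$ is uniform over doses.

\begin{assumption}\label{as:main}
For some $B\ge2$, we have $f\in B\F$, $E[e^2\mid T,X]\le B^2$, $|\gamma_0|\le B$ and $B^{-1}\le dp_x/dq_x\le B$. With $\rho_0=dp_x/dq_x-1$, the nuisance errors satisfy $\|\gamma_0\|\le B\delta$ and $\|\rho_0\|_{D,r}\le B\epsilon$.
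\end{assumption}

The ratio bound compares the fitted propensity with the true one. It does not restrict the design itself.

Call $h\in\F$ \emph{concealable} if, almost surely under $D$,
\begin{equation}
h(T)=c(X)+\gamma(X)\rho(T,X)+u(T,X) \label{eq:conceal}
\end{equation}
for some functions $c,\gamma,\rho,u$ with
\[
0\le\gamma\le1,\quad|\rho|\le1,\quad\|\gamma\|\le\delta,\quad\|\rho\|_{D,r}\le\epsilon,\quad\|u\|\le N^{-1/2}.
\]
The first term in~\eqref{eq:conceal} can be absorbed by $g$, the second by nuisance errors, and the third by noise. Our modulus is
\[
\omega_D=\sup\{E[h'(T)]:\ h\text{ is concealable}\}.
\]
Linear functions $h$ show that
\begin{equation}
\omega_D\ge\tfrac12\max(N^{-1/2},\delta\epsilon). \label{eq:floor}
\end{equation}

\subsection{The Estimator}

The optimal rule discards the part of $\tilde h$ that nuisance errors could imitate. Let $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ refer to $L_2(q_x)$, and put $[\rho]_x=\inf_{c\in\mathbb R}\|\rho-c\|_{L_r(q_x)}$. Call a number $\gamma\in[0,1]$ and a function $|\rho|\le1$ an \emph{admissible pair}. For each $x$, define
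\begin{align*}
\Phi_x(\gamma,\rho)&=\gamma^2/\delta^2+[\rho]_x^2/\epsilon^2,\\
J_x(h)&=\min_{(\gamma,\rho)\text{ admissible}}\big\{N\|\tilde h-\gamma\tilde\rho\|_x^2+\Phi_x(\gamma,\rho)\big\}.
\end{align*}
Let $d_h=\tilde h-\gamma\tilde\rho$ at a minimizer, and let $G_x(h)=N\langle d_h,\tilde h\rangle_x$. Note that $q_xd_h=0$.

\begin{lemma}\label{lem:rule}
A minimizer exists and can be chosen measurably in $(h,x)$. Moreover:
\begin{enumerate}
\item[(a)] $d_h\tilde h\ge0$ pointwise.
\item[(b)] $N\|d_h\|_x^2\le G_x(h)$ and $J_x(h)\le2G_x(h)$.
\item[(c)] $N|\langle d_h,\gamma_1\rho_1\rangle_x|\le G_x(h)+\Phi_x(\gamma_1,\rho_1)/2$ for every admissible $(\gamma_1,\rho_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compute the $L_2(q_x)$ projection $\Pi_by$ of a bounded centered function $y$ onto the convex set $\{\tilde v:|v|\le b\}$. Write $y-c=v+s$, where $v$ is $y-c$ clipped to $[-b,b]$. By continuity, we can choose $c$ so that $q_xs=0$. Then $y=\tilde v+s$ and $sv=b|s|$. For any $|v_1|\le b$,
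\[
\langle s,\tilde v_1-\tilde v\rangle_x=\langle s,v_1-v\rangle_x\le0,
\]
so $\Pi_by=\tilde v$. Since $|q_xv|\le b$, we also have
\begin{equation}
(y-\Pi_by)\,y=s^2+s(v-q_xv)\ge0. \label{eq:sign}
\end{equation}

If $r=\infty$, the problem is to minimize $N\|\tilde h-\Pi_{\gamma\beta}\tilde h\|_x^2+\gamma^2/\delta^2+\beta^2/\epsilon^2$ over $(\gamma,\beta)\in[0,1]^2$, and $d_h=\tilde h-\Pi_{\gamma\beta}\tilde h$. If $r=2$, completing the square for fixed $\gamma$ gives $\gamma\tilde\rho=\Pi_\gamma(\kappa\tilde h)$, where $\kappa=N\gamma^2/(N\gamma^2+\epsilon^{-2})$. In that case
\[
d_h=(1-\kappa)\tilde h+\{\kappa\tilde h-\Pi_\gamma(\kappa\tilde h)\}.
\]
In both cases~\eqref{eq:sign} gives (a). The remaining objective is continuous on a compact set of one or two scalars, and it is measurable in $(h,x)$. A measurable minimizer therefore exists.

Let $(\gamma,\rho)$ be the minimizer. For $\nu\in(0,1)$, put
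\[
\gamma_\nu=\sqrt{(1-\nu)\gamma^2+\nu\gamma_1^2},\qquad
\rho_\nu=\{(1-\nu)\gamma\rho+\nu\gamma_1\rho_1\}/\gamma_\nu,
\]
with $0/0=0$. By the Cauchy--Schwarz inequality, $n(\rho_\nu)^2\le(1-\nu)n(\rho)^2+\nu n(\rho_1)^2$ for any seminorm $n$. This pair is thus admissible, and its penalty is at most $(1-\nu)\Phi_x(\gamma,\rho)+\nu\Phi_x(\gamma_1,\rho_1)$. Comparing objectives and letting $\nu\downarrow0$ gives
\begin{equation}
2N\langle d_h,\gamma_1\rho_1-\gamma\rho\rangle_x\le\Phi_x(\gamma_1,\rho_1)-\Phi_x(\gamma,\rho). \label{eq:vi}
\end{equation}
The pair $(0,0)$ yields $\Phi_x(\gamma,\rho)\le2N\langle d_h,\gamma\rho\rangle_x$. Because $G_x(h)=N\|d_h\|_x^2+N\langle d_h,\gamma\rho\rangle_x$, this proves (b). Applying~\eqref{eq:vi} to $\pm\rho_1$ proves (c). \qed
\end{proof}

For each $w$ in the grid $\mathcal W=\{2^jN^{-1/2}:j\ge0\}$, run sequential balancing with the rule $a_h=wNd_h$. Denote the outputs by $\hat\theta_w$ and $I_w$, and compute
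\[
\bar G_w=\frac1N\sum_iG_{X_i}(h_i),\qquad U_w=I_w+w(1+\bar G_w).
\]
Let $\hat w$ minimize $U_w$, and report $\hat\theta=\hat\theta_{\hat w}$ and $\hat U=U_{\hat w}$. The search is finite because $U_w\ge w$. The procedure uses neither $D$ nor $B$.

\subsection{Upper Bound}

The next lemma controls all scales at once, which is why selecting $w$ costs no logarithm. It relies on the Dubins--Savage inequality \cite{dubins}: a square-integrable martingale $Q$ with $Q_0=0$ and predictable variation $\langle Q\rangle$ satisfies $\Pr(Q_N\ge a\langle Q\rangle_N+b)\le1/(1+ab)$ for all $a,b>0$.

\begin{lemma}\label{lem:scales}
Let Assumption~\ref{as:main} hold, and let $\phi=\phi(T,X,e)$ satisfy $E[\phi^2\mid T,X]\le A$. Suppose that
\begin{equation}
N\big|E[d_h\phi\mid X=x]\big|\le AG_x(h)+\Psi(x)\quad\text{for all }h\in\F, \label{eq:drift}
\end{equation}
where $\Psi\ge0$ and $E[\Psi(X)]\le A$. Fix $\bar w>0$ and $\tau\in(0,1)$. With probability at least $1-\tau$, every run with $w\le\bar w$ satisfies
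\[
\Big|\frac1N\sum_i\alpha_i\phi_i\Big|\le C\,U_w+\frac{\bar w}4,
\]
where $C$ depends only on $A$, $B$ and $\tau$.
\end{lemma}

\begin{proof}
The average equals $w\sum_id_{h_i}(T_i,X_i)\phi_i$. Condition on all the covariates and reveal the observations in order. By~\eqref{eq:drift}, the sum of the conditional means of $d_{h_i}\phi_i$ is at most $A\bar G_w+N^{-1}\sum_i\Psi(X_i)$ in absolute value. The last average does not depend on $w$, and it is at most $2A/\tau$ with probability at least $1-\tau/2$.

What remains is a martingale $Q$. By Lemma~\ref{lem:rule}(b), $\langle Q\rangle_N\le AB\sum_i\|d_{h_i}\|_{X_i}^2\le AB\bar G_w$. Hence
\[
\Pr\Big(|Q_N|\ge\frac{32}\tau AB\bar G_w+\frac{\bar w}{4w}\Big)\le\frac{\tau w}{4\bar w}.
\]
The grid points $w\le\bar w$ sum to at most $2\bar w$, so these probabilities sum to at most $\tau/2$. Multiplying by $w$ and using $w(1+\bar G_w)\le U_w$ completes the proof. \qed
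\end{proof}

\begin{theorem}\label{th:upper}
For each $B\ge2$ and $\tau\in(0,1)$ there is a constant $C=C(B,\tau)$ with the following property. For every $N$ and every design $D$, under Assumption~\ref{as:main} and with probability at least $1-\tau$,
\[
|\hat\theta-\theta|\le C\omega_D\qquad\text{and}\qquad C^{-1}\omega_D\le\hat U\le C\omega_D.
\]
In particular, $\hat\theta\pm C^2\hat U$ is a finite-sample $(1-\tau)$ confidence interval whose length is of order $\omega_D$.
\end{theorem}

\begin{proof}
Write $\omega=\omega_D$. Constants depend only on $B$ and $\tau$. We discard five events, each of probability at most $\tau/5$.

\emph{Step 1: a curve with a large ACD has a large $G$.} Fix $h\in\F$ and let $j=1+E[J_X(h)]$. The minimizers give $h=q_xh+\gamma\tilde\rho+d_h$, where $|\tilde\rho|\le2$. Since $\|\tilde\rho\|_{L_r(q_x)}\le2[\rho]_x$ and $p_x\le Bq_x$,
\[
\|\gamma\|\le\delta\sqrt j,\qquad\|\tilde\rho\|_{D,r}\le2\epsilon\sqrt{Bj},\qquad\|d_h\|\le\sqrt{Bj/N}.
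\]
Thus $h/(2Bj)$ is concealable, with components $\gamma/\sqrt j$, $\tilde\rho/(2B\sqrt j)$ and $d_h/(2Bj)$. By Lemma~\ref{lem:rule}(b),
\begin{equation}
E[h'(T)]\le2B\omega\,\{1+2E[G_X(h)]\}. \label{eq:step1}
\end{equation}

\emph{Step 2: the upper bound on $\hat U$.} By~\eqref{eq:floor}, the grid contains some $w\in[8B^2\omega,16B^2\omega]$. Consider that run. Lemma~\ref{lem:regret} and the arithmetic-geometric mean inequality give
\[
I_w\le\frac1N\sum_i\Big\{\Lambda_i(h_i)+\frac{\alpha_i^2}{4B^2wN}\Big\}+25B^2w+\frac5{\sqrt N}.
\]
Let $E_i$ denote expectation given the first $i-1$ observations, and put $\Gamma_i=E_i[G_{X_i}(h_i)]\ge0$. Lemma~\ref{lem:rule}(a) allows us to pass from $q_x$ to $p_x\ge q_x/B$, which gives $E_i[\alpha_i\tilde h_i(T_i,X_i)]\ge w\Gamma_i/B$. Lemma~\ref{lem:rule}(b) gives $E_i[\alpha_i^2]\le Bw^2N\Gamma_i$. Together with~\eqref{eq:step1},
\[
E_i\Big[\Lambda_i(h_i)+\frac{\alpha_i^2}{4B^2wN}+\frac{w\,G_{X_i}(h_i)}{4B}\Big]
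\le2B\omega+\Big(4B\omega-\frac w{2B}\Big)\Gamma_i\le2B\omega.
\]
Therefore
\[
E\big[I_w+w\bar G_w/(4B)\big]\le2B\omega+25B^2w+5N^{-1/2},
\]
and so $E[\hat U]\le E[U_w]\le C\omega$. By Markov's inequality, $\hat w\le\hat U\le C_1\omega$ outside the first event.

\emph{Step 3: the estimation error.} Take $\phi=\gamma_0+e$. Since $q_xd_h=0$, we have $E[d_h\phi\mid X=x]=\gamma_0(x)\langle d_h,\rho_0\rangle_x$. The pair $(|\gamma_0|/B,\rho_0/B)$ is admissible, and its expected penalty is at most $1+B$. Lemma~\ref{lem:rule}(c) thus verifies~\eqref{eq:drift}.

Apply Lemma~\ref{lem:scales} with $\bar w=C_1\omega$. Outside a second event, the second term of~\eqref{eq:decomp} at $\hat w$ is at most $C\omega$ in absolute value. The first term is at most $B\hat U$. By Chebyshev's inequality, the third is at most $CN^{-1/2}$ outside a third event. With~\eqref{eq:floor}, this gives $|\hat\theta-\theta|\le C\omega$.

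\emph{Step 4: the lower bound on $\hat U$.} Choose a concealable $h_*$ with $E[h_*'(T)]\ge\omega/2$ and components $\gamma_*,\rho_*,u_*$. Take $\phi=\tilde h_*=\gamma_*\tilde\rho_*+\tilde u_*$. With $\rho_1=\tilde\rho_*(1+\rho_0)/(2B)$,
\[
E[d_h\phi\mid X=x]=2B\langle d_h,\gamma_*\rho_1\rangle_x+p_x(d_h\tilde u_*).
\]
The pair $(\gamma_*,\rho_1)$ is admissible and $[\rho_1]_x\le\|\rho_*\|_{L_r(q_x)}$, so its expected penalty is at most $1+B$. Lemma~\ref{lem:rule}(c) handles the first term. For the second, Lemma~\ref{lem:rule}(b) gives
\[
N|p_x(d_h\tilde u_*)|\le\tfrac B2\{G_x(h)+N\|u_*\|_x^2\},\qquad E[N\|u_*\|_X^2]\le B.
\]
So~\eqref{eq:drift} holds. Apply Lemma~\ref{lem:scales} with $\bar w=\omega$, and apply Chebyshev's inequality to the average of $h_*'(T_i)$. Outside two more events, every $w\le\omega$ in the grid satisfies
\[
U_w\ge\frac1N\sum_i\Lambda_i(h_*)\ge\frac\omega2-\frac C{\sqrt N}-CU_w-\frac\omega4.
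\]
Since $U_w\ge w\ge N^{-1/2}$, it follows that $\omega\le CU_w$. For $w>\omega$ the same bound is immediate. \qed
\end{proof}

\subsection{Lower Bound}

The bound $\omega_D$ cannot be improved at any design with atomless covariates. Fix such a $D$, let the fitted propensity $q_x$ be its conditional treatment law, and let $\hat m$ be arbitrary. Let $\mathcal P(D)$ consist of the distributions that obey~\eqref{eq:model} and Assumption~\ref{as:main} with $B=2$, and in which
\begin{itemize}
\item $e$ is independent of $T$ given $X$;
\item $X$ has the same law as under $D$;
\item the law of $T$ is within $W_1$ distance $1/N$ of its law under $D$.
\end{itemize}
The first condition ensures that the potential outcomes of \cite{lalchou} are fully unconfounded, and not merely unconfounded in mean. The proof randomizes the nuisances over a fine partition of the covariates, as in \cite{bkw,jin,robins}. It adds a latent variable with exponential tails to keep the noise independent of the treatment.

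\begin{theorem}\label{th:lower}
For every $N$ and every estimator $\check\theta$, even one that knows $D$,
\[
\sup_{P\in\mathcal P(D)}P\big(|\check\theta-\theta(P)|\ge\omega_D/80\big)\ge0.4.
\]
Every interval with $90\%$ coverage over $\mathcal P(D)$ has length at least $\omega_D/40$ with probability at least $3/4$ under some member of the class. Conversely, the design $D'$ of each member satisfies $\omega_{D'}\le4\omega_D$, so Theorem~\ref{th:upper} attains both bounds up to universal constants.
\end{theorem}

\begin{proof}
If $h$ is concealable under $D'$, then $h/2$ is concealable under $D$, because $dD/dD'\le2$. Hence $\omega_{D'}\le2\omega_D+1/N\le4\omega_D$, which is the last claim.

Now let $h$ be any function that is concealable under $D$ and has $\vartheta:=E_D[h'(T)]>0$. Centering~\eqref{eq:conceal} gives $\tilde h=\gamma\tilde\rho+\tilde u$, with $\|\tilde u\|\le N^{-1/2}$.

\emph{Step 1: two close distributions.} Let $\chi$ be smooth, even and $1$-Lipschitz, with $\chi(z)=|z|$ for $|z|\ge1$. Draw independently $(T,X)\sim D$, $e_0\sim\mathcal N(0,1)$, and $\zeta$ with density proportional to $\exp(-\chi)$. Put $b=\tilde\rho/4$ and $Z=\zeta-b(T,X)$. Define two laws of $(Y,T,X)$ by
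\begin{align*}
P_0:\quad Y&=\hat m+\gamma\zeta/4+e_0,\\
P_1:\quad Y&=\hat m+\tilde h/16+\gamma Z/4+e_0=\hat m+\tilde u/16+\gamma\zeta/4+e_0.
\end{align*}
Since $E[\zeta]=0$ and $E[\zeta^2]\le5$, we have $P_0\in\mathcal P(D)$ with $\theta(P_0)=0$. Revealing $\zeta$ can only increase the Kullback--Leibler divergence, so
\[
\mathrm{KL}(P_1^N,P_0^N)\le N\|\tilde u\|^2/512\le1/512.
\]
By Pinsker's inequality, the total variation distance is at most $1/32$.

\emph{Step 2: a family of unconfounded models.} Let $\xi$ be $Z$ clipped to $[-\frac32,\frac32]$. Given $X=x$, the density of $(T,Z)$ relative to $q_x(dt)\,dz$ is proportional to $\exp\{-\chi(z+b(t,x))\}$. Because $|b|\le\frac12$, it factorizes on $\{z\ge\frac32\}$ and on $\{z\le-\frac32\}$. Therefore $T$ and $Z$ are independent given $(X,\xi)$. Given $(X,\xi)$, the variable $Z$ either equals $\xi$ or is $\pm(\frac32+\text{a standard exponential})$, and $T$ has density
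\[
R=\frac{\exp\{-\chi(\xi+b)\}}{q_x\exp\{-\chi(\xi+b)\}}
\]
relative to $q_x$. The oscillation of $b(\cdot,x)$ is at most $\frac12$, so $\frac12\le R\le2$ and $|R(t)-R(t')|\le\frac12|\rho(t,x)-\rho(t',x)|$. Averaging over $t'$ gives
\[
\|R-1\|_{L_r(q_x)}\le\|\rho\|_{L_r(q_x)}.
\]

For a measurable function $\xi(\cdot)$ with values in $[-\frac32,\frac32]$, let $P^\xi$ draw $X$ as under $D$, and then draw $(Y,T)$ from the construction of $P_1$ conditionally on $X$ and $\xi=\xi(X)$. This law obeys~\eqref{eq:model} with
\[
f=h/16,\qquad\gamma_0=\gamma E[Z\mid X,\xi]/4,\qquad e=\gamma\{Z-E[Z\mid X,\xi]\}/4+e_0.
\]
Here $|\gamma_0|\le\gamma$, and $e$ is independent of $T$ given $X$, with conditional variance at most $17/16$. So $P^\xi$ meets every condition for $\mathcal P(D)$, except possibly the one on the law of $T$.

\emph{Step 3: mixing.} Partition the covariate space into $M$ cells of probability $1/M$, and give each cell an independent uniform variable. Let $\xi(x)$ be the quantile of the law of $\xi$ given $X=x$, evaluated at the uniform variable of the cell containing $x$. Let $\bar P$ be the resulting mixture of the laws $(P^\xi)^N$. Given covariates that fall in distinct cells, $\bar P$ and $P_1^N$ coincide. Their total variation distance is thus at most $N^2/M$.

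For each $t$, the random quantity $P^\xi(T\le t)$ has mean $D(T\le t)$ and is a sum of $M$ independent terms in $[0,1/M]$. Integrating over $t$, the expected $W_1$ distance between the two treatment laws is at most $M^{-1/2}$. As $M\to\infty$ with $N$ fixed, we therefore have $P^\xi\in\mathcal P(D)$ and $\theta(P^\xi)\ge\vartheta/20$ with mixing probability tending to one.

\emph{Step 4: testing.} The distance between $\bar P$ and $P_0^N$ is at most $1/32+o(1)$. Hence
\[
P_0^N(\check\theta\ge\vartheta/40)+\bar P(\check\theta<\vartheta/40)\ge31/32-o(1).
\]
Some member of $\mathcal P(D)$ thus has error at least $\vartheta/40$ with probability at least $0.4$. Likewise, under $P_0^N$, an interval with $90\%$ coverage contains both $0$ and a point of $[\vartheta/20,\infty)$ with probability at least $0.8-1/32>3/4$. Choosing $\vartheta\ge\omega_D/2$ completes the proof. \qed
\end{proof}

In this construction, the entire regression function is within $O(\delta+N^{-1/2})$ of $\hat m$ in $L_2$. When $\delta\ge N^{-1/2}$, the lower bound therefore persists if the analyst holds an estimate of $f+g$ with error of order $\delta$.

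\paragraph{Practical guidance.} Once the nuisances are fitted, $\hat U$ depends only on treatments and covariates. It reports, up to constants, how precisely any method could estimate the ACD, before the outcomes in the estimation sample are examined. Assumption~\ref{as:main} requires the fitted propensity to have the correct support and atoms, so a zero-inflated treatment should have a separate bin at zero. When the support is in doubt, Theorem~\ref{th:consistent} still applies.

\section{Application to Common Designs}\label{sec:rates}

We now evaluate the modulus. We say that \emph{positivity} holds if $p_x(dt)\ge c_0\,dt$ for some $c_0>0$ and all $x$. This is the limiting form of the bin-level condition in \cite{lalchou}. Put
\[
\Delta_2=\max\big\{N^{-2/5},\ \min\{\delta,(\delta\epsilon)^{4/5}\}\big\},\qquad
\Delta_\infty=\max\{N^{-2/5},\ \delta\epsilon\}.
\]
Constants in this section do not depend on $N$, $\delta$ or $\epsilon$.

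\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(a)] Suppose that $E[h'(T)]=E[\alpha h(T)]$ for all $h\in\F$, where $\alpha=\alpha(T,X)$ has $E[\alpha\mid X]=0$ and bounded $E[\alpha^2\mid X]$. Then $\omega_D\asymp N^{-1/2}+\delta\epsilon$.
\item[(b)] If positivity holds and $T$ has a marginal density of bounded variation, then $\omega_D\asymp\Delta_r$.
\item[(c)] Under positivity alone, $\omega_D\le C\sqrt{\Delta_r}$. If in addition the law of $T$ is an atom at zero plus a bounded density, then $\omega_D\asymp\sqrt{\Delta_r}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), a concealable $h$ has $E[h'(T)]=E[\alpha\gamma\rho]+E[\alpha u]\le C(\delta\epsilon+N^{-1/2})$. The reverse inequality is~\eqref{eq:floor}.

For (b) and (c), we use an elementary inequality. If $\varphi'$ is $1$-Lipschitz on an interval $S$ of length $\ell$, then
\begin{equation}
\sup_S|\varphi|+\ell\sup_S|\varphi'|\le C\Big(\frac1\ell\int_S|\varphi|+\ell^2\Big). \label{eq:interp}
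\end{equation}
For affine functions this is the equivalence of norms in two dimensions, after rescaling. The general case follows by subtracting a tangent line.

Let $h$ be concealable. By positivity, \eqref{eq:conceal} holds almost everywhere for the product of Lebesgue measure and the law of $X$. Averaging over $X$ at fixed $t$ gives
\[
\varphi(t):=h(t)-E[c(X)]=\bar v(t)+\bar u(t),
\]
where $\bar v(t)=E[\gamma(X)\rho(t,X)]$ and $\bar u(t)=E[u(t,X)]$. Positivity and the Cauchy--Schwarz inequality give $|\bar v|\le\delta$, $\|\bar v\|_{L_r(dt)}\le C\delta\epsilon$ and $\|\bar u\|_{L_2(dt)}\le CN^{-1/2}$. Take $\ell=\sqrt{\Delta_r}\le1$. On every interval $S\subset[0,1]$ of length $\ell$,
\[
\frac1\ell\int_S|\varphi|\le C(N\ell)^{-1/2}+C\min\{\delta,\ \delta\epsilon\,\ell^{-1/r}\}\le C\ell^2.
\]
By~\eqref{eq:interp}, $\sup|\varphi|\le C\Delta_r$ and $\sup|h'|\le C\sqrt{\Delta_r}$. The second bound gives the upper bound in (c). In (b), integrating by parts against the marginal density gives $E[h'(T)]\le C\sup|\varphi|\le C\Delta_r$.

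For the lower bounds, keep $\ell=\sqrt{\Delta_r}$ and take
\begin{equation}
\varphi_\ell(t)=-\tfrac16\ell^2(1-t/\ell)_+^3\ \text{ in (b)},\qquad
\varphi_\ell(t)=\tfrac14t(1-t/\ell)_+^2\ \text{ in (c)}. \label{eq:bumps}
\end{equation}
In both cases $|\varphi_\ell|\le\ell^2$ and $\|\varphi_\ell\|\le C\ell^{5/2}$. In (c), this uses $\varphi_\ell(0)=0$. For a small constant $c_1$, the function $c_1\{\varphi_\ell-\varphi_\ell(0)\}$ is concealable. Indeed, if $\Delta_r=N^{-2/5}$, take $u=c_1\varphi_\ell$ and $\rho=0$. Otherwise $\ell^2\le\delta$ and $\ell^{2+1/r}\le\delta\epsilon$, and we take $\gamma=\delta$, $\rho=c_1\varphi_\ell/\delta$ and $u=0$.

In (b), $\varphi_\ell'\ge0$ gives $E[\varphi_\ell'(T)]\ge c_0\ell^2/6$. In (c), $E[\varphi_\ell'(T)]\ge\Pr(T=0)\ell/4-C\ell^2$, which suffices when $\ell$ is below a small constant. For larger $\ell$, \eqref{eq:floor} gives $\omega_D\ge\ell^{5/2}/2$, which also suffices. \qed
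\end{proof}

Part (b) places no smoothness condition on the conditional density. It shows that the product rate $\delta\epsilon$ is generally unattainable from mean-square guarantees alone. Part (c) shows that zero inflation halves the exponents, so that the rate is $N^{-1/5}$ even with exact nuisances. Our last result adds the smoothness assumed in \cite{lalchou}.

\begin{corollary}\label{cor:smooth}
Let $r=2$. Let $D$ have atomless covariates and a conditional density $q(t\mid x)\ge c_0$ that is bounded by $C_0$, together with its first two continuous derivatives in $t$. Restrict $\mathcal P(D)$ to conditional densities that obey the same upper bounds with a sufficiently large constant in place of $C_0$. In the sense of Theorems~\ref{th:upper} and~\ref{th:lower}, the minimax error over this class is of order
\[
N^{-2/5}+\delta\epsilon^{4/5}.
\]
\end{corollary}

\begin{proof}
In this class $|\rho_0|\le1$, and $\rho_0(\cdot,x)$ has a uniformly bounded second derivative. Applying~\eqref{eq:interp} with $\ell=\|\rho_0(\cdot,x)\|_{L_2(dt)}^{2/5}$ gives
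\[
\sup_t|\rho_0(t,x)|\le C\|\rho_0(\cdot,x)\|_{L_2(dt)}^{4/5}.
\]
By Jensen's inequality, Assumption~\ref{as:main} then holds with $r=\infty$, with $\epsilon^{4/5}$ in place of $\epsilon$, and with a larger $B$. Theorem~\ref{th:upper} and Corollary~\ref{cor:rates}(b) give the upper bound.

For the lower bound, let $\varphi_\ell$ be the first function in~\eqref{eq:bumps}, and run the proof of Theorem~\ref{th:lower} twice. First take $\ell=N^{-1/5}$, $u=c_1\varphi_\ell$, $\rho=0$ and $h=u-u(0)$. Then take $\ell=\epsilon^{2/5}$, $\gamma=\delta$, $\rho=c_1\varphi_\ell$, $u=0$ and $h=\delta\{\rho-\rho(0)\}$. The values of $\vartheta$ are of order $N^{-2/5}$ and $\delta\epsilon^{4/5}$, respectively. In both cases $\rho$ has two uniformly bounded continuous derivatives. Since $\chi$ is smooth, so do the perturbed densities $Rq$, and the construction stays in the restricted class. \qed
\end{proof}

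\section{Conclusion}

In the additive model, doubly robust estimation of the ACD is possible exactly when the ACD is identified. The best attainable error is the largest ACD of a curve that covariates, nuisance errors and noise can jointly conceal. Thresholded sequential balancing attains this error without knowing the design, and it estimates the size of the error from the data.

The results have limits. They retain additivity, and the optimal estimator takes the orders $\delta$ and $\epsilon$ as inputs. The constants in the confidence interval are conservative, and we have not studied numerical performance. Whether a point estimator can adapt to unknown $\delta$ and $\epsilon$ at every design remains open.

\begin{thebibliography}{99}

\bibitem{abernethy} Abernethy, J., Bartlett, P.L., Hazan, E.: Blackwell approachability and no-regret learning are equivalent. In: COLT (2011)

\bibitem{armstrong} Armstrong, T.B., Koles\'ar, M.: Optimal inference in a class of regression models. Econometrica \textbf{86} (2018)

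\bibitem{bkw} Balakrishnan, S., Kennedy, E.H., Wasserman, L.: The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116 (2023)

\bibitem{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J.: Double/debiased machine learning for treatment and structural parameters. Econometrics Journal \textbf{21} (2018)

\bibitem{autodml} Chernozhukov, V., Newey, W.K., Singh, R.: Automatic debiased machine learning of causal and structural effects. Econometrica \textbf{90} (2022)

\bibitem{adversarial} Chernozhukov, V., Newey, W., Singh, R., Syrgkanis, V.: Adversarial estimation of Riesz representers. arXiv:2101.00009 (2021)

\bibitem{deshpande} Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M.: Accurate inference for adaptive linear models. In: ICML (2018)

\bibitem{donoho} Donoho, D.L.: Statistical estimation and optimal recovery. Annals of Statistics \textbf{22} (1994)

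\bibitem{dubins} Dubins, L.E., Savage, L.J.: A Tchebycheff-like inequality for stochastic processes. Proceedings of the National Academy of Sciences \textbf{53} (1965)

\bibitem{gu} Gu, Y., Yin, Q., Cai, T., Fan, J.: Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368 (2026)

\bibitem{hw} Hirshberg, D.A., Wager, S.: Augmented minimax linear estimation. Annals of Statistics \textbf{49} (2021)

\bibitem{jin} Jin, J., Syrgkanis, V.: Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341 (2025)

\bibitem{klyne} Klyne, H., Shah, R.D.: Average partial effect estimation using double machine learning. arXiv:2308.09207 (2023)

\bibitem{lalchou} Lal, A., Chou, W.: Estimating representative causal effects with double machine learning. arXiv:2506.07462 (2025)

\bibitem{mou} Mou, W., Ding, P., Wainwright, M.J., Bartlett, P.L.: Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240 (2023)

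\bibitem{neweystoker} Newey, W.K., Stoker, T.M.: Efficiency of weighted average derivative estimators and index models. Econometrica \textbf{61} (1993)

\bibitem{robins} Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.: Semiparametric minimax rates. Electronic Journal of Statistics \textbf{3} (2009)

\bibitem{robinson} Robinson, P.M.: Root-$N$-consistent semiparametric regression. Econometrica \textbf{56} (1988)

\bibitem{zhang2} Zhang, Y., Chen, Y.C.: Doubly robust inference on causal derivative effects for continuous treatments. arXiv:2501.06969 (2025)

\bibitem{zhang1} Zhang, Y., Chen, Y.C., Giessing, A.: Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects. arXiv:2405.09003 (2024)

\bibitem{zinkevich} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)

\end{thebibliography}

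\end{document}
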